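# A Short Proof of Decoupling in Doubly Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting an affinity matrix onto the doubly stochastic matrices can erase all connections between different clusters. The main theorem of Ding, Lim, Vidal and Haeffele (2022) characterizes when this happens in terms of smaller projections, one for each cluster. Their proof starts from primal-dual optimality conditions taken from the general theory of constrained optimization. In this paper we prove the full theorem without that theory. We minimize one unconstrained function, whose diagonal terms alone guarantee that a minimizer exists, and then compare row sums. We also show that the same outline handles the continuous problem that arises in subspace clustering.

## 1. Introduction

Spectral clustering groups data using the eigenvectors of a normalized affinity matrix, and its output depends on the normalization. Zass & Shashua (2006) proposed normalizing by Euclidean projection onto the doubly stochastic matrices, and Lim et al. (2020) found this very effective in subspace clustering. The projection tends to be sparse, so it may have *no false connections*, that is, no nonzero entries between different clusters, even when the input has many.

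Ding et al. (2022, Theorem 2.2) proved that this occurs exactly when the projection problem decouples along the clusters. Theirs is the only earlier proof we know. It rests on their Proposition 2.1, stated without proof as a consequence of standard duality, which describes the projection by a single dual vector. The existence of this vector is the substantial part of the theorem (see Remark 2.3).

The dual problem is familiar from quadratically regularized optimal transport (Blondel et al., 2018; Lorenz et al., 2021), and its one-vector form appears in Zhang et al. (2023). Nutz (2024, Theorem 2.2) proves a general duality theorem that contains the statement of our Lemma 2.1. His construction passes to a limit of finite-dimensional problems, which he solves by coercivity. Obtaining prescribed row sums by minimizing a function is an older idea from matrix scaling (Marshall & Olkin, 1968; Sinkhorn, 1974). We borrow the dual objective and this idea, but assume no result from these papers.

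**Contributions.** We give a self-contained proof of the decoupling theorem (Theorem 2.2). It uses two facts from calculus: a continuous function on $\mathbb R^n$ that tends to $+\infty$ at infinity has a minimizer, and the gradient of a differentiable function vanishes at a minimizer. The simplification comes from constructing the dual vector first, using the diagonal to bound each coordinate separately. The projection is then found entry by entry, with no multiplier theorem, complementary slackness or symmetrization. Two observations are retained from Ding et al.: the invariance under shifts (their Corollary 2.5) and the comparison of row sums across blocks. The proof is complete in §2. As a supplement, §3 treats the continuous problem.

## 2. Doubly Stochastic Clustering

### 2.1. Problem Formulation

Let $K\in\mathbb R^{n\times n}$ be symmetric and let $\eta>0$. We do not need $K$ to be nonnegative. With the scaling of Ding et al., the doubly stochastic matrices are

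$$\mathcal A_n=\{A\in\mathbb R^{n\times n}: A_{ij}\ge 0,\ A\mathbf 1=A^\top\mathbf 1=n\mathbf 1\},$$

and the problem DS-D$(K,\eta)$ is

$$\min_{A\in\mathcal A_n}\ \|A-K/\eta\|_F^2. \tag{1}$$

Its minimizers are called *primal solutions*. Write $\alpha\oplus\beta$ for the matrix with entries $\alpha_i+\beta_j$, and $[\cdot]_+$ for the entrywise positive part. As in equation (4) of Ding et al., a *dual solution* is a vector $\alpha\in\mathbb R^n$ with

$$[K-\alpha\oplus\alpha]_+\mathbf 1=n\eta\,\mathbf 1. \tag{2}$$

This agrees with the Lagrangian meaning of the term. The Lagrange dual minimizes the convex function $\|[K-\alpha\oplus\beta]_+\|_F^2+2n\eta\sum_i(\alpha_i+\beta_i)$, whose gradient vanishes at $(\alpha,\alpha)$ exactly when (2) holds. We use only (2).

The indices are divided into $k$ consecutive clusters of sizes $n_l\ge1$ and weights $\pi_l=n_l/n$. We write $i\not\sim j$ when $i$ and $j$ belong to different clusters. Let $D^{(l)}$ be the $l$-th diagonal block of $K$, and let $\alpha^{(l)}$ be the corresponding part of a vector $\alpha$. We call DS-D$(K,\eta)$ the *full problem* and DS-D$(D^{(l)},\eta/\pi_l)$ the *$l$-th cluster problem*.

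### 2.2. Optimality Analysis

The following lemma holds for every size, every symmetric input and every positive parameter, so it also applies to the cluster problems.

**Lemma 2.1.** *(a) DS-D$(K,\eta)$ has a dual solution. (b) For every dual solution $\alpha$, the matrix $\frac1\eta[K-\alpha\oplus\alpha]_+$ is the unique primal solution.*

*Proof.* (a) Define $F$ as follows, and bound it below by dropping the terms with $i\ne j$:

$$F(\alpha):=\sum_{i,j}[K_{ij}-\alpha_i-\alpha_j]_+^2+4n\eta\sum_i\alpha_i\ \ge\ \sum_i\Big([K_{ii}-2\alpha_i]_+^2+4n\eta\,\alpha_i\Big). \tag{3}$$

The $i$-th summand on the right is a continuous function of $\alpha_i$ alone and tends to $+\infty$ as $\alpha_i\to\pm\infty$. Hence $F$ has a minimizer. Since $[t]_+^2$ has derivative $2[t]_+$ and $K$ is symmetric, the minimizer satisfies

$$0=\frac{\partial F}{\partial\alpha_i}=4n\eta-4\sum_j[K_{ij}-\alpha_i-\alpha_j]_+\qquad\text{for all } i,$$

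which is (2).

(b) Every $A\in\mathcal A_n$ has $\langle A,\alpha\oplus\alpha\rangle=2n\sum_i\alpha_i$. Replacing $K$ by $K-\alpha\oplus\alpha$ therefore changes the objective (1) by a constant on $\mathcal A_n$. Entry by entry, the unique minimizer of the new objective among *all nonnegative* matrices is $\frac1\eta[K-\alpha\oplus\alpha]_+$. This matrix belongs to $\mathcal A_n$ by (2) and symmetry. □

Denote the primal solution of the full problem by $A^*$, and that of the $l$-th cluster problem by $A^{(l)}$.

**Theorem 2.2** (Ding et al., 2022). *Each of these three conditions implies the other two.*

1. *The cluster problems have dual solutions $\alpha^{(1)},\dots,\alpha^{(k)}$ whose concatenation $\alpha$ satisfies $\alpha_i+\alpha_j\ge K_{ij}$ whenever $i\not\sim j$.*
2. *$A^*=\operatorname{diag}\big(A^{(1)}/\pi_1,\dots,A^{(k)}/\pi_k\big)$.*
3. *$A^*$ has no false connections, that is, $A^*_{ij}=0$ whenever $i\not\sim j$.*

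*Proof.* Since $n_l\cdot\eta/\pi_l=n\eta$, equation (2) prescribes the same row sum for each cluster problem as for the full problem. Statement 1 thus says:

$$\text{for some }\alpha,\ \text{ the matrix } M=[K-\alpha\oplus\alpha]_+\ \text{ is block diagonal with row sums } n\eta. \tag{4}$$

(1 ⇒ 2). The vector in (4) is a dual solution of the full problem, and its parts are dual solutions of the cluster problems. By Lemma 2.1(b), $M/\eta$ equals $A^*$ and its $l$-th block equals $A^{(l)}/\pi_l$.

(2 ⇒ 3). The matrix in statement 2 is block diagonal.

(3 ⇒ 1). Lemma 2.1 gives an $\alpha$ with $M=\eta A^*$, and this matrix satisfies (4). □

**Remark 2.3.** For $k=1$, statement 3 holds vacuously and statement 1 is Lemma 2.1(a). Every proof of the theorem must therefore prove or cite the existence of a dual solution. Here this takes one inequality and one derivative.

**Comparison with the Earlier Proof.** The table lists the steps in a standard derivation of the optimality conditions that Ding et al. assume. For a Lagrangian derivation without the symmetry step, see Hu et al. (2021, Theorem 1.1).

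| Step | Standard primal-dual route | Proof above |
|---|---|---|
| Primal existence and uniqueness | Projection onto a closed convex set | By-product of Lemma 2.1(b) |
| Dual existence | Multiplier theorem, resting on Farkas' lemma or separation | Diagonal bound (3) |
| Positive-part formula | Elimination of $n^2$ multipliers by complementary slackness | The nonnegative number nearest to $t$ is $[t]_+$ |
| A single dual vector | Symmetry of $A^*$, then averaging of row and column multipliers | Only one vector is introduced |

## 3. Doubly Stochastic Subspace Clustering

Ding et al. also state a continuous decoupling theorem (their Theorem 3.2), taking the optimality conditions from Lorenz et al. (2021). The outline of §2 applies to this problem as well.

### 3.1. Analysis of the Continuous Problem

Let a probability space $(\Omega,\mu)$ be divided into clusters $\Omega_1,\dots,\Omega_k$ of masses $\pi_l>0$, and let $K\in L^2(\mu\otimes\mu)$ be symmetric. Pointwise statements are understood almost everywhere. The problem DS-C$(K,\eta)$ minimizes $\|A-K/\eta\|_{L^2}^2$ over $A\ge0$ with $E_yA(y,z)=E_zA(y,z)=1$. A dual solution is a function $\alpha\in L^1(\mu)$ with

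$$E_z[K(y,z)-\alpha(y)-\alpha(z)]_+=\eta.$$

This includes the $L^2$ dual solutions considered by Ding et al., but we assert existence only in $L^1$. The $l$-th cluster problem is DS-C$(K,\eta/\pi_l)$ on $\Omega_l$ with the measure $\mu/\pi_l$.

**Theorem 3.1.** *Lemma 2.1 and Theorem 2.2 hold for DS-C. Suppose in addition that $K$ is positive semidefinite, meaning that $E[K(y,z)f(y)f(z)]\ge0$ for all bounded measurable $f$. Then the dual solutions are unique, so those in statement 1 may be fixed in advance.*

Appendix A contains the proof.

### 3.2. Example: Inner Product Kernel

Let $\Omega$ be the disjoint union of the unit spheres $\Omega_l$ of $k$ subspaces, each carrying a uniform distribution, and let $K(y,z)=|\langle y,z\rangle|$. By rotation invariance and the intermediate value theorem, the $l$-th cluster problem has a constant dual solution $t_l$. Ding et al. denote it by $\rho_{d_l}^{-1}(\eta/\pi_l)$.

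Suppose that $|\langle y,z\rangle|\le t_p+t_q$ on $\Omega_p\times\Omega_q$ for all $p\ne q$. Then 1 ⇒ 3 excludes false connections. Whenever there are none, 3 ⇒ 2 gives $A^*(y,z)=\frac1\eta[|\langle y,z\rangle|-2t_l]_+$ on $\Omega_l\times\Omega_l$. This recovers their Theorems 3.5 and 3.8.

## 4. Conclusion

Every symmetric matrix has a shift $K-\alpha\oplus\alpha$ whose positive part has all row sums equal to $n\eta$, and this positive part is $\eta$ times the doubly stochastic projection. Both facts follow from elementary calculus and algebra. The decoupling theorem then holds because the full problem and the cluster problems prescribe the same row sum.

## References

Blondel, M., Seguy, V., and Rolet, A. Smooth and sparse optimal transport. In *International Conference on Artificial Intelligence and Statistics*, 2018.

Ding, T., Lim, D., Vidal, R., and Haeffele, B. D. Understanding doubly stochastic clustering. In *International Conference on Machine Learning*, PMLR 162, pp. 5153–5165, 2022.

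Hu, H., Im, H., Li, X., and Wolkowicz, H. A semismooth Newton-type method for the nearest doubly stochastic matrix problem. arXiv:2107.09631, 2021.

Lim, D., Vidal, R., and Haeffele, B. D. Doubly stochastic subspace clustering. arXiv:2011.14859, 2020.

Lorenz, D. A., Manns, P., and Meyer, C. Quadratically regularized optimal transport. *Applied Mathematics & Optimization*, 83(3):1919–1949, 2021.

Marshall, A. W. and Olkin, I. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12:83–90, 1968.

Nutz, M. Quadratically regularized optimal transport: Existence and multiplicity of potentials. arXiv:2404.06847, 2024.

Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. II. *Proceedings of the American Mathematical Society*, 45:195–198, 1974.

Zass, R. and Shashua, A. Doubly stochastic normalization for spectral clustering. *Advances in Neural Information Processing Systems*, 19, 2006.

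Zhang, S., Mordant, G., Matsumoto, T., and Schiebinger, G. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816, 2023.

## A. Additional Proofs

**Proof of Theorem 3.1.** For $\alpha\in L^1$, put $R=K-\alpha\oplus\alpha$, $M=[R]_+$ and $r(y)=E_zM(y,z)$. The function $\kappa(y)=E_z|K(y,z)|$ lies in $L^2$, and

$$r\ge-\kappa-\alpha-E\alpha. \tag{5}$$

*Existence of a dual solution.* The diagonal may now have measure zero, so we replace (3) by explicit bounds. With $\|\cdot\|$ denoting the $L^2$ norm, set

$$c=\frac{\|K\|^2}{4\eta},\qquad a=-\kappa-c-\eta,\qquad b(y)=\frac{E_z\big[(|K(y,z)|-a(z))^2\big]}{4\eta}.$$

Then $a<0<b$, $a\in L^2$ and $b\in L^1$. The set $I=\{\alpha: a\le\alpha\le b\}$ is closed, convex and uniformly integrable, hence weakly compact in $L^1$ by the Dunford–Pettis theorem. On $I$, the function $F(\alpha)=\|M\|^2+4\eta E\alpha$ is convex and, by dominated convergence, norm continuous. It is therefore weakly lower semicontinuous and has a minimizer $\alpha\in I$. From $F(\alpha)\le F(0)$ we get $E\alpha\le c$.

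The derivative of $F$ in a bounded direction $h$ is $4E[(\eta-r)h]$. The directions $\min(1,b-\alpha)1_{\{r>\eta\}}$ and $-\min(1,\alpha-a)1_{\{r<\eta\}}$ both point into $I$. Hence $r>\eta$ forces $\alpha=b$, and $r<\eta$ forces $\alpha=a$. But where $\alpha=a$, (5) gives $r\ge\eta$. Where $\alpha=b$, the inequality $[u-t]_+\le u^2/(4t)$ for $t>0$ gives

$$r(y)\le E_z\big[|K(y,z)|-a(z)-b(y)\big]_+\le\eta.$$

Thus $r=\eta$.

*The primal solution.* Let $\alpha$ be any dual solution. By (5), it is bounded below by an $L^2$ function, so $M\in L^2$ and $M/\eta$ is feasible. If $B/\eta\in L^2$ is also feasible, then $B\cdot(\alpha\oplus\alpha)$ and $M\cdot(\alpha\oplus\alpha)$ are both integrable, with integral $2\eta E\alpha$. Since $(B-M)(M-R)\ge0$ pointwise, it follows that $\langle B-M,M-K\rangle\ge0$. Therefore

$$\|B-K\|^2\ge\|M-K\|^2+\|B-M\|^2,$$

and $M/\eta$ is the unique primal solution.

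*Decoupling.* The dual equation of the $l$-th cluster problem is $\int_{\Omega_l}M(y,z)\,d\mu(z)=\eta$ for $y\in\Omega_l$. The proof of Theorem 2.2 now applies with row integrals $\eta$ in place of row sums $n\eta$.

*Uniqueness.* Two dual solutions $\alpha,\alpha'$ give the same $M$, so $g=\alpha-\alpha'$ satisfies $g(y)+g(z)=0$ wherever $M>0$. If $g\neq0$, we may assume after exchanging $\alpha$ and $\alpha'$ that $U=\{g>0\}$ has positive measure. Put $V=\{g<0\}$. Then $R\le0$ on $U\times U$ and on $V\times V$. Since $r=\eta$ on $U$, we have $R>0$ on a subset of $U\times V$ of positive measure.

By the monotone class theorem, $R$ has positive integral over some rectangle $U'\times V'\subseteq U\times V$. The function $f=1_{U'}/\mu(U')-1_{V'}/\mu(V')$ has mean zero, so

$$E[K(y,z)f(y)f(z)]=E[R(y,z)f(y)f(z)]<0.$$

This is impossible when $K$ is positive semidefinite. The same argument applies to each cluster problem. □
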